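# Rank-Constrained Denoising Score Matching: Universal Learning Curves and a Sharp Width Threshold

Claude

*Autonomous unpublished manuscript*

## Abstract

A bottleneck in a score network can limit overfitting, and random-feature models make this effect computable. George and Macris (2026a) obtained the limiting train and test errors of a rank-constrained random-feature score for Gaussian data on a subspace. Their theorem is conditional on a Gaussian equivalence hypothesis and involves eighteen coupled equations. We prove an unconditional theorem that covers non-Gaussian data with general covariance and every non-affine activation of polynomial growth. It holds uniformly in the rank and involves one scalar equation, whose admissible solution is unique. The Gaussian equivalence hypothesis follows as a corollary. For wide networks and subspace data, the test error becomes explicit and has a sharp transition in the ratio of width $(p)$ to sample size $(n)$. Below an explicit threshold, a rank equal to the codimension of the data attains the test error of the exact score. Above it, the constraint retains the harmful directions first, and no intermediate rank beats both rank zero and full rank.

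## 1 Introduction

A diffusion model is trained by regression on noisy copies of a finite dataset. A sufficiently flexible network solves this problem by fitting the individual samples, so generalization depends on what the architecture is unable to represent. A simple restriction of this kind is a bound on the rank of the output layer.

George and Macris (2026a) studied such a bound for a random-feature score with a skip connection. Their Theorem 2 gives the limiting errors for isotropic Gaussian data on a $D$-dimensional subspace of $\mathbb R^d$ and centered activations. It assumes that a nonlinear feature matrix can be replaced by a Gaussian surrogate, and that a spectral cutoff matching the rank exists. Evaluating the formulas numerically, they describe qualitative regimes separated by the sample size $n=D$ and the rank $r=d-D$.

In this work, we remove both hypotheses and extend the result to non-Gaussian data. We condition on the data and use the independence of the neurons. The problem then splits into $2\times2$ blocks, one for each eigenvalue of the sample covariance. The resulting formulas are simple enough to locate an exact phase boundary.

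### 1.1 Main Findings

- **The learning curves hold unconditionally** (Theorem 1). Convergence is uniform over $0\le r\le d$. The activation may be uncentered, like ReLU, or discontinuous. The hypothesis of George and Macris is true (Corollary 2).

- **The curves are universal.** The data enter only through the spectrum of the sample covariance and its overlap with the population covariance. In particular, the embedded sphere used in their experiments and the Gaussian model used in their theory give the same random-feature curves.

- **One scalar equation determines both errors.** It has exactly one solution in an explicit sector of the complex plane.

- **The benefit of a bottleneck ends abruptly** (Theorem 3). For wide networks with $p/n$ below an explicit $\chi_*$, the test error is V-shaped in the rank and is Bayes optimal at $r=d-D$. For $p/n>\chi_*$ it is concave in the rank, even when $n\gg D$.

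## 2 Related Works

**Learning curves for random-feature scores.** George, Veiga and Macris (2026) treat Gaussian data without a rank constraint, using Gaussian equivalence and linear pencils. Gaussian equivalence is also invoked for finitely many noise draws by Urfin et al. (2026a), and for conditional models by Kim and Lee (2026). George and Macris (2026b) treat hidden manifold data at full rank, relying on a second-moment estimate that they prove in a restricted case. Urfin et al. (2026b) study spectral truncation of a kernel Gram matrix, which is a different operation from restricting the output rank.

**Deterministic equivalents.** Conditioning on the data and treating the neurons as independent vectors is the approach of Louart, Liao and Couillet (2018). Related effective-ridge formulas appear in Jacot et al. (2020) and Defilippis, Loureiro and Misiakiewicz (2024). Lemma 6 below is a version of the classical leave-one-out argument (Bai and Zhou, 2008), included for completeness. Eigenvector overlaps are encoded as in Ledoit and Péché (2011). Proving uniqueness through holomorphic self-maps follows Helton, Rashidi Far and Speicher (2007).

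**Kernel linearization.** El Karoui (2010) showed that inner-product kernel matrices linearize in high dimension. Latourelle-Vigeant et al. (2026) proved an operator version for denoising score matching, with one correction for each sample, and used it to analyze kernel scores. Lemma 4(c) is a Hilbert–Schmidt form of that idea. Lemma 5 uses the Hermite and Hadamard-power method for bounding smallest eigenvalues (Oymak and Soltanolkotabi, 2020).

## 3 Preliminaries

### 3.1 Diffusion Models

Fix a diffusion time $t>0$, and put $a=e^{-t}$ and $h=1-a^2$. The Ornstein–Uhlenbeck process sends a sample $x\in\mathbb R^d$ to $y=ax+\sqrt h\,\zeta$, where $\zeta\sim\mathcal N(0,I_d)$. Denoising score matching (Vincent, 2011) fits a score $\hat s$ by minimizing the average of $\|\sqrt h\,\hat s(y)+\zeta\|^2/d$.

Let $x_1,\dots,x_n$ be i.i.d. with law $P_0$. We write $\hat{\mathbb E}$ for the average over $\zeta$ and $x=x_i$, with $i$ uniform in $\{1,\dots,n\}$. We write $\bar{\mathbb E}$ for the average over $\zeta$ and a fresh $x\sim P_0$. Set $\hat\Sigma=\hat{\mathbb E}xx^T$ and $\Sigma=\bar{\mathbb E}xx^T$.

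### 3.2 Score Model: Rank-Constrained Random Features

Let $W\in\mathbb R^{p\times d}$ have i.i.d. standard Gaussian entries, independent of the data, and let $\tilde W=W/\sqrt d$. The score is $-y+A\phi(y)$, where $\phi(y)=\varrho(\tilde Wy)$ and $A\in\mathbb R^{d\times p}$. With $\theta=y-\zeta/\sqrt h$, the two losses are
$$
\mathcal L_{\rm train}(A)=\frac hd\,\hat{\mathbb E}\|A\phi(y)-\theta\|^2,\qquad
\mathcal L_{\rm test}(A)=\frac hd\,\bar{\mathbb E}\|A\phi(y)-\theta\|^2 .
$$
Let $U=\hat{\mathbb E}\phi\phi^T$ and $V=\hat{\mathbb E}\phi\theta^T$. When $U\succ0$, put $A_{\rm LS}=V^TU^{-1}$ and $M=V^TU^{-1}V$. Let $\ell_1\ge\dots\ge\ell_d$ be the eigenvalues of $M$, with any choice of orthonormal eigenvectors $m_k$. By the Eckart–Young theorem, the train error over matrices of rank at most $r$ is minimized by
$$
\hat A_r=P_rA_{\rm LS},\qquad P_r=\sum_{k\le r}m_km_k^T \tag{1}
$$
(Izenman, 1975; George and Macris, 2026a, Theorem 1).

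## 4 Theoretical Study

We let $d\to\infty$ with $n/d\to\psi_n$ and $p/d\to\psi_p$, both in $(0,\infty)$. Throughout, $N$ is a standard Gaussian variable.

**Assumption 1 (Activation function).** The function $\varrho$ is measurable, is not almost everywhere equal to an affine function, and satisfies $|\varrho(x)|\le C(1+|x|)^{k_0}$ for some $k_0\ge1$.

**Assumption 2 (Data).** There are constants $C_0,\tau>0$, a probability measure $\Lambda$, and a bounded function $\xi$ such that:

1. $\|\Sigma\|\le C_0$, and $\|\hat\Sigma\|\le C_0$ with probability tending to one.
2. $\|x_1\|^2/d\to\tau$ in $L^{k_0}$.
3. $\mathbb P(|x_1\cdot x_2|>\delta d)=o(1/d)$ for every $\delta>0$.
4. For every continuous $f$, $\frac1d\operatorname{tr}f(\hat\Sigma)\to\int f\,d\Lambda$ and $\frac1d\operatorname{tr}[f(\hat\Sigma)\Sigma]\to\int f\xi\,d\Lambda$ in probability.

For example, let $x$ be an $O(1)$-Lipschitz image of a standard Gaussian vector with $\|\mathbb Ex\|=O(1)$. Suppose that the spectral distribution of $\Sigma$ has a limit other than $\delta_0$. Then items 1–3 follow from Gaussian concentration. Item 4 is the usual sample covariance limit, obtained by applying Lemma 6 to $x_i/\sqrt n$.

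Put $\sigma^2=a^2\tau+h$ and $\gamma=a^2\tau/\sigma^2$. Expand $\varrho(\sigma N)=\sum_kc_k\,\mathrm{he}_k(N)$ in orthonormal Hermite polynomials, and let $c_{\rm nl}(x)=\sum_{k\ge2}c_k^2x^k$. Define
$$
\mu=c_1/\sigma,\qquad v^2=c_{\rm nl}(1),\qquad v_0^2=c_{\rm nl}(\gamma),\qquad s^2=v^2-v_0^2,
$$
$$
\alpha=\psi_p\mu^2,\qquad \beta=\psi_pv_0^2/\psi_n,\qquad \omega=a^4+ha^2\tau .
$$
Both $s^2$ and $v_0^2$ are positive, because $\varrho$ is not affine and $0<\gamma<1$. Let $\Pi=\Pi_0+q\Pi_1$, where
$$
\begin{aligned}
\Pi_0(u,\lambda)&=(1+\beta u)(1+\alpha hu)+\alpha a^2\lambda u,\\
\Pi_1(u,\lambda)&=a^2u\,\big[\alpha a^2(\lambda-1)^2+\beta\lambda+\alpha\beta u(h\lambda+a^2)\big].
\end{aligned}
$$
The fixed-point equation for $u=u(q)$ is
$$
\psi_p(1-s^2u)=(\psi_n-1)\frac{\beta u}{1+\beta u}+\int\frac{u\,\partial_u\Pi}{\Pi}\,\Lambda(d\lambda). \tag{2}
$$
Given $u=u(q)$, and writing $\xi=\xi(\lambda)$, set
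$$
\mathcal T(q)=\psi_pv^2u+\alpha u\int\frac{(a^2\xi+h)\big(1+\beta u(1+qa^2\lambda)\big)+2qa^4(\xi-1)(\lambda-1-\beta u)}{\Pi}\,\Lambda(d\lambda).
$$

**Theorem 1 (Universal test and train errors).** *Let Assumptions 1 and 2 hold.*

*(a) For $q\ge0$, equation (2) has exactly one positive solution. For $\Im q>0$, it has exactly one solution with $-\arg q<\arg u<0$.*

*(b) There are a probability measure $\nu$ and a signed measure $\vartheta$, compactly supported in $[0,\infty)$, such that for $\Im z>0$ and $q=-1/z$,*
$$
\int\frac{\nu(d\ell)}{\ell-z}=q\int\frac{\Pi_0}{\Pi}\,d\Lambda,\qquad
\int\frac{\vartheta(d\ell)}{\ell-z}=\mathcal T(0)-\mathcal T(q). \tag{3}
$$
*Neither has an atom in $(0,\infty)$, and $\nu$ is the limiting eigenvalue distribution of $M$.*

*(c) For $\psi\in[0,1]$, let $\Gamma_\psi=\inf\{x\ge0:\nu((x,\infty))\le\psi\}$ and*
$$
\mathcal E_{\rm test}(\psi)=\omega+h\,\vartheta((\Gamma_\psi,\infty)),\qquad
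\mathcal E_{\rm train}(\psi)=\omega-h\int_{(\Gamma_\psi,\infty)}\ell\,\nu(d\ell).
$$
*Then $U\succ0$ with probability tending to one, and for $\diamond\in\{{\rm test},{\rm train}\}$,*
$$
\max_{0\le r\le d}\big|\mathcal L_\diamond(\hat A_r)-\mathcal E_\diamond(r/d)\big|\xrightarrow{\ \mathbb P\ }0 .
$$

*Proof sketch.* The full proof is in Appendix A.1. Both errors are sums over the leading eigenvectors of $M$, and the transforms of these sums are traces involving $(U+qVV^T)^{-1}$. For $q\ge0$ and fixed data, $U+qVV^T$ is the Gram matrix of $p$ independent vectors in a Hilbert space, so its resolvent is governed by one scalar. The covariance operator of these vectors splits into explicit $2\times2$ blocks and a diffuse part that acts as a ridge $s^2$. Equation (2) rules out atoms, which allows a sharp cutoff at every rank. ∎

The *subspace model* is $P_0=\mathcal N(0,\operatorname{diag}(I_D,0))$ with $D/d\to\psi_D\in(0,1]$. Let $\mathrm{MP}$ be the Marchenko–Pastur law with mean one and ratio $\psi_D/\psi_n$. Assumption 2 then holds with
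$$
\tau=\psi_D,\qquad \Lambda=(1-\psi_D)\delta_0+\psi_D\,\mathrm{MP},\qquad \xi\,d\Lambda=\psi_D\,d\mathrm{MP}.
$$
Rescaling each sample to norm $\sqrt D$ changes $\hat\Sigma$ by $o_{\mathbb P}(1)$ in operator norm, so the embedded sphere has the same curves. The next statement contains the hypothesis of George and Macris (2026a, Assumption 2).

**Corollary 2 (Gaussian equivalence).** *Consider the subspace model under Assumption 1, with $c_0=0$. Let $\mathbf X\in\mathbb R^{d\times n}$ be the data matrix, let $\varrho_0(x)=\mathbb E\varrho(ax+\sqrt hN)$, and let $\Omega$ be an independent standard Gaussian matrix. Take $H$ to be either $\varrho_0(\tilde W\mathbf X)$ or $a\mu\tilde W\mathbf X+v_0\Omega$, and set*
$$
U'=HH^T/n+h\mu^2\tilde W\tilde W^T+s^2I,\qquad V'=aH\mathbf X^T/n-a^2\mu\tilde W .
$$
*For $\Im z>0$ and $Y\in\{V'V'^T,\ I,\ \tilde W\Sigma\tilde W^T,\ \tilde W(I-\Sigma)\tilde W^T\}$, the trace $\frac1d\operatorname{tr}[(V'V'^T-zU')^{-1}Y]$ converges in probability. Its limit is the same for both choices of $H$, and equals the limit obtained with $(U,V)$ in place of $(U',V')$.*

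The proof is in Appendix A.2. We next evaluate the test error for wide networks. Given $\chi\in[0,\infty]$, let $\varsigma\in[0,1]$ be the unique solution of
$$
\chi=(1-\varsigma)\Big(1+\frac{s^2}{v_0^2\,\varsigma}\Big), \tag{4}
$$
with $\varsigma=0$ when $\chi=\infty$. Define
$$
\chi_*=\frac{a^2s^2}{h^2v_0^2}+\frac{a^2}{a^2+h^2},\qquad
b=\frac{ha^2(1-\varsigma)}{(h+a^2\varsigma)^2}\Big[a^2(1-\varsigma)+\frac{v^2\varsigma}{s^2+v_0^2\varsigma^2}\Big].
$$

**Theorem 3 (Sharp width threshold).** *Consider the subspace model under Assumption 1, with $\psi_D<1$ and $\mu\ne0$. Let $\psi_p\to\infty$, with $\psi_n$ either fixed or tending to infinity, and suppose $\psi_p/\psi_n\to\chi\in[0,\infty]$. Put $\psi_0=\lim\min(\psi_n,\psi_D)$. If $\chi\ne\chi_*$, then uniformly in $\psi\in[0,1]$,*
$$
\mathcal E_{\rm test}(\psi)\longrightarrow\omega-a^4\psi+(a^4+b)\,\mathcal O(\psi),
$$
*where*
$$
\mathcal O(\psi)=\begin{cases}(\psi-1+\psi_D)_+,&\chi<\chi_*,\\[4pt]
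\min(\psi,\psi_0)+\dfrac{\psi_D-\psi_0}{1-\psi_0}\,(\psi-\psi_0)_+,&\chi>\chi_*.\end{cases}
$$

*Proof sketch.* The full proof is in Appendix A.3. In this limit $M$ is close to $\mathsf M(\hat\Sigma)$, where
$$
\mathsf M(\lambda)=\frac{(S-1)^2}{S}+(1-\varsigma)a^2\lambda=\frac{a^4}{h}+a^2\lambda\Big(1-\frac{\varsigma}{hS}\Big),\qquad S=h+a^2\varsigma\lambda. \tag{5}
$$
Each retained direction normal to the data subspace lowers the test error by $a^4/d$. Each retained direction inside it raises the error by $b/d$, and $\mathcal O(\psi)d$ counts these directions. The sign of $\mathsf M(1)-\mathsf M(0)$ decides which kind is retained first, and it changes at $\chi_*$. ∎

## 5 Discussion

In the subspace model, the exact score has test error $a^2\psi_D=\omega-a^4(1-\psi_D)$. We compare the limits in Theorem 3 with this value.

**Below the threshold: $p/n<\chi_*$.** The test error falls with slope $-a^4$ until $r=d-D$, where it equals $a^2\psi_D$. It then rises with slope $b$. The unconstrained estimator has excess error $b\psi_D$, which is positive for every $\chi>0$. The right rank therefore removes all of the overfitting.

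**Above the threshold with enough samples: $p/n>\chi_*$, $n\ge D$.** The curve rises until $r=D$ and then falls. The first expression in (5) explains this reversal. Its first term is the training gain from a linear score, and its second is the gain from fitting individual samples. The second term acts only along the data, and above the threshold it makes those directions the leading modes. The best excess error over all ranks jumps from zero to $\min\{a^4(1-\psi_D),\,b\psi_D\}$. Thus the generalization region $n>D$, $r<d-D$ described by George and Macris (2026a) does not persist at large width. For $\chi=\infty$ and full rank the test error is $a^2\psi_D/h$, which agrees with the kernel plateau of Latourelle-Vigeant et al. (2026).

**Above the threshold with few samples: $n<D$.** The kink moves to $r=n$. Beyond it, unseen data directions and normal directions enter together. The error keeps increasing exactly when $\psi_D-\psi_n>h(1-\psi_D)$.

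**Size of the threshold.** Since $c_{\rm nl}(\gamma)\le\gamma^2c_{\rm nl}(1)$, we have $s^2/v_0^2\ge\gamma^{-2}-1$. Using $a^2+h=1$ and the Cauchy–Schwarz inequality,
$$
\chi_*>\frac{2}{h\psi_D}+\frac1{a^2\psi_D^2}>(1+\sqrt2)^2 .
$$
So the bottleneck remains effective well beyond $p=n$ at every diffusion time, and $\chi_*\to\infty$ as $t\to0$.

## 6 Conclusion, Limitations, and Future Work

We proved that one scalar equation determines the learning curves of a rank-constrained random-feature score, for a broad class of data and without a Gaussian equivalence hypothesis. For wide networks, it gives the exact width-to-sample ratio at which a bottleneck stops helping.

The results are asymptotic and come without rates. They concern fixed features, a fixed diffusion time, and exact averaging over the noise. Theorem 3 takes $d\to\infty$ before $\psi_p\to\infty$ and excludes the critical value $\chi_*$. Natural next steps are the critical window, covariances with diverging spikes, and learned features.

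# Supplementary Materials

## A Proofs

We write $\|\cdot\|$, $\|\cdot\|_2$ and $\|\cdot\|_1$ for the operator, Hilbert–Schmidt and trace norms. The notation $Y\approx Y'$ means $\|Y-Y'\|_2^2=o_{\mathbb P}(d)$. "With high probability" means with probability tending to one.

### A.1 Proof of Theorem 1

By Assumption 2 and Markov's inequality, every subsequence has a further subsequence along which the following hold almost surely: $\|\hat\Sigma\|\le C_0$ eventually, the limits in item 4 hold, and
$$
\hat{\mathbb E}\big|\|x\|^2/d-\tau\big|^{k_0}\to0,\qquad
\frac d{n^2}\,\#\{i\ne i':|x_i\cdot x_{i'}|>\delta d\}\to0\quad\text{for all }\delta>0 .
$$
It therefore suffices to treat deterministic datasets with these properties. From now on only $W$ is random.

Let $\mathcal H$ be the $L^2$ space of $(i,\zeta)$ under $\hat{\mathbb E}$. Define operators from $\mathbb R^d$ to $\mathcal H$ by
$$
Xe=e\cdot x,\qquad Ze=e\cdot\zeta,\qquad J=aX+\sqrt hZ,\qquad T=aX-a^2Z/\sqrt h .
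$$
Thus $Je=e\cdot y$ and $Te=e\cdot\theta$. Also $X^*X=\hat\Sigma$, $Z^*Z=I$ and $X^*Z=0$. Let $Q$ be the rank-$n$ orthogonal projector onto the functions of $i$ alone, so that $QX=X$ and $QZ=0$.

Put $\tilde y=y/\|y\|$. For $w\sim\mathcal N(0,I_d)$, consider the elements of $\mathcal H$
$$
f_w=\varrho(w\cdot y/\sqrt d),\qquad g_w=\varrho(\sigma w\cdot\tilde y)-c_0,\qquad g^{\rm nl}_w=g_w-c_1\,w\cdot\tilde y .
$$
Let $w_j$ be the rows of $W$, and define $F:\mathcal H\to\mathbb R^p$ by $F\varphi=(\langle f_{w_j},\varphi\rangle)_j$. Define $G$ and $G_{\rm nl}$ from $g$ and $g^{\rm nl}$ in the same way. Set
$$
K=p\,\mathbb E[g_w\otimes g_w],\qquad K_{\rm nl}=p\,\mathbb E[g^{\rm nl}_w\otimes g^{\rm nl}_w].
$$
A bar denotes the same construction under $\bar{\mathbb E}$. Then
$$
U=FF^*,\quad V=FT,\quad
\mathcal L_{\rm train}(A)=\tfrac hd\|AF-T^*\|_2^2,\quad
\mathcal L_{\rm test}(A)=\tfrac hd\|A\bar F-\bar T^*\|_2^2 .
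$$
We say that a random vector $g$ has *concentrated quadratic forms* if
$$
\sup_{\|Y\|\le1}\mathbb E\big|\langle g,Yg\rangle-\mathbb E\langle g,Yg\rangle\big|\to0 .
$$
The next two lemmas are proved in Section A.1.6. Here $1\in\mathcal H$ is the constant function and $\mathbf 1_p$ is the all-ones vector.

**Lemma 4.** *Parts (a) and (b) hold both with and without bars.*

*(a) $F\approx c_0\mathbf 1_p1^*+G$ and $G\approx\mu\tilde WJ^*+G_{\rm nl}$.*

*(b) The vectors $g_w$ and $g^{\rm nl}_w$ have concentrated quadratic forms. Moreover $\|K\|\le C$ and $\operatorname{tr}K=p(c_1^2+v^2)$.*

*(c) $\bar K_{\rm nl}\approx0$, $K_{\rm nl}\approx\beta Q$, and $K\approx K_0:=\alpha JJ^*+\beta Q$.*

*(d) $FZ\approx\sqrt h\,\mu\tilde W$.*

**Lemma 5.** *With high probability $U\succeq c_*I$, where $c_*>0$ depends only on $\varrho$, $t$ and $C_0$.*

#### A.1.1 Test Error

The operator $F^*U^{-1}F$ is an orthogonal projector. Hence, on the event of Lemma 5,
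$$
\|A_{\rm LS}F\|\le\|T\|\le C,\qquad M\preceq T^*T,\qquad A_{\rm LS}A_{\rm LS}^T\preceq M/c_* . \tag{6}
$$
Since $\mathbb E\|G1\|^2=\langle1,K1\rangle\le C$, Lemma 4(a) gives $\|F1-c_0\mathbf 1_p\|=o_{\mathbb P}(\sqrt d)$. By (6), it follows that $\|c_0A_{\rm LS}\mathbf 1_p\|=o_{\mathbb P}(\sqrt d)$. Writing $L=\mu A_{\rm LS}\tilde W$, the barred form of Lemma 4(a) now gives
$$
A_{\rm LS}\bar F\approx L\bar J^*+A_{\rm LS}\bar G_{\rm nl}.
$$

We need two facts about $\bar G_{\rm nl}$. First, for $Y\in\{\bar J,\bar T\}$,
$$
\mathbb E\|\bar G_{\rm nl}Y\|_2^2=\operatorname{tr}(Y^*\bar K_{\rm nl}Y)\le C\sqrt d\,\|\bar K_{\rm nl}\|_2=o(d).
$$
Second, $\|\bar G_{\rm nl}\bar G_{\rm nl}^*-v^2I\|_1=o_{\mathbb P}(d)$. Indeed, the diagonal entries tend to $v^2$ in $L^1$ by Lemma 4(b). The off-diagonal part has expected squared Hilbert–Schmidt norm at most $\|\bar K_{\rm nl}\|_2^2=o(d)$.

Now expand $\|P_rA_{\rm LS}\bar F-\bar T^*\|_2^2$. Use these two facts, together with $\bar J^*\bar J=a^2\Sigma+hI$, $\bar J^*\bar T=a^2(\Sigma-I)$ and $\frac hd\|\bar T\|_2^2\to\omega$. Uniformly in $r$, we obtain
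$$
\mathcal L_{\rm test}(\hat A_r)=\omega+\frac hd\operatorname{tr}(P_r\Theta)+o_{\mathbb P}(1), \tag{7}
$$
where
$$
\Theta=L(a^2\Sigma+hI)L^T+v^2A_{\rm LS}A_{\rm LS}^T-a^2L(\Sigma-I)-a^2(\Sigma-I)L^T .
$$
With high probability $\|\tilde W\|\le2+\sqrt{\psi_p}$, and (6) then gives
$$
|m_k^T\Theta m_k|\le C\sqrt{\ell_k}\le C'\qquad\text{for all }k. \tag{8}
$$

#### A.1.2 Train Error

By (1), both $\operatorname{tr}(\hat A_rU\hat A_r^T)$ and $\operatorname{tr}(\hat A_rV)$ equal $\operatorname{tr}(P_rM)$. Since $\frac hd\|T\|_2^2\to\omega$,
$$
\mathcal L_{\rm train}(\hat A_r)=\omega-\frac hd\sum_{k\le r}\ell_k+o(1). \tag{9}
$$

#### A.1.3 The Fixed-Point Equation

Let $e_1,e_2$ be the standard basis of $\mathbb R^2$. For $\lambda\ge0$, define
$$
J_\lambda=\binom{a\sqrt\lambda}{\sqrt h},\quad T_\lambda=\binom{a\sqrt\lambda}{-a^2/\sqrt h},\quad
K_\lambda=\alpha J_\lambda J_\lambda^T+\beta e_1e_1^T,\quad B_\lambda=I+qT_\lambda T_\lambda^T .
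$$
We have $\det K_\lambda=\alpha\beta h$ and $T_\lambda\cdot J_\lambda=a^2(\lambda-1)$. Expanding the determinant gives $\det(I+uB_\lambda K_\lambda)=\Pi$.

Hence $\Pi=(1+uk_1)(1+uk_2)$, where $k_1(\lambda),k_2(\lambda)$ are the eigenvalues of $K_\lambda^{1/2}B_\lambda K_\lambda^{1/2}$. They lie in the numerical range of this matrix, and so in the closure of the cone
$$
\mathcal C_q=\{c+c'q:c,c'>0\}.
$$
Equation (2) becomes
$$
\psi_p(1-s^2u)=\int\frac{uk}{1+uk}\,\Upsilon(dk),\qquad
\Upsilon=(\psi_n-1)\delta_\beta+\int(\delta_{k_1}+\delta_{k_2})\,d\Lambda. \tag{10}
$$
The measure $\Upsilon$ has mass $1+\psi_n$. It is positive even when $\psi_n<1$, because $\Lambda(\{0\})\ge1-\psi_n$ and $\beta\in\{k_1(0),k_2(0)\}$.

For $q\ge0$, the right side of (10) is nondecreasing in $u\ge0$ and vanishes at zero. The left side decreases strictly from $\psi_p$ to $-\infty$. So there is exactly one positive solution, and it depends continuously on $s^2$.

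For $\Im q>0$, the sector condition says that $\kappa=1/u$ lies in $\mathcal C_q$. Equation (10) then reads
$$
\kappa=\Phi(\kappa):=s^2+\frac1{\psi_p}\int\frac{\kappa k}{\kappa+k}\,\Upsilon(dk).
$$
Inversion maps $\mathcal C_q$ to its complex conjugate, which is also a convex cone. Since $\kappa k/(\kappa+k)=(1/k+1/\kappa)^{-1}$ for $k\neq0$, the holomorphic map $\Phi$ sends $\mathcal C_q$ into its closure. By the open mapping theorem, it is either constant or a self-map of $\mathcal C_q$.

On the cone, $|\kappa+k|\ge c_q|\kappa|$. So $\Phi$ is bounded, and in particular it is not the identity. The cone is conformally equivalent to a disc, so the Schwarz lemma shows that $\Phi$ has at most one fixed point. Existence is proved in Section A.1.5.

#### A.1.4 Limiting Resolvent Traces

**Lemma 6.** *Let $g_1,\dots,g_p$ be i.i.d. vectors in a separable Hilbert space, with concentrated quadratic forms. Define $G\varphi=(\langle g_j,\varphi\rangle)_j$ and $K=p\,\mathbb E[g_1\otimes g_1]$, and suppose $\|K\|+\mathbb E\|g_1\|^2\le C$. Fix $\varepsilon>0$ and let $B$ be deterministic with $I\preceq B\preceq CI$. Put $R=(\varepsilon I+GBG^*)^{-1}$.*

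*There are deterministic $u_d\in[c,1/\varepsilon]$, with $c>0$, such that $\Xi(K)=u_dK(I+u_dBK)^{-1}$ satisfies*
$$
\varepsilon u_d+\tfrac1p\operatorname{tr}[B\,\Xi(K)]\to1,\qquad
\tfrac1p\operatorname{tr}R-u_d\xrightarrow{\mathbb P}0,\qquad
\tfrac1p\operatorname{tr}\big[(G^*RG-\Xi(K))Y\big]\xrightarrow{\mathbb P}0
$$
*for every deterministic $Y$ of bounded norm.*

*Proof.* Replacing $g_j$ by $B^{1/2}g_j$, we may assume $B=I$. Let $\mathcal R=(I+G^*G/\varepsilon)^{-1}$, so that $G^*RG=I-\mathcal R$. Let $\mathcal R_j$ be the same operator with $g_j$ removed.

The difference $\mathcal R_j-\mathcal R$ has rank and norm at most one. By the Efron–Stein inequality, $\frac1p\operatorname{tr}[(I-\mathcal R)Y]$ therefore has variance $O(1/p)$.

Define $u_d$ by $1/u_d=\varepsilon+\frac1p\mathbb E\operatorname{tr}(K\mathcal R)$. The Schur complement formula gives $R_{jj}=1/(\varepsilon+\langle g_j,\mathcal R_jg_j\rangle)$. Since $g_j$ is independent of $\mathcal R_j$, concentration of quadratic forms and the variance bound yield $\mathbb E|R_{jj}-u_d|\to0$. This proves the second claim.

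The Sherman–Morrison formula gives $I-\mathcal R=\sum_jR_{jj}\,(\mathcal R_jg_j)\otimes g_j$. As $R_{11}\le1/\varepsilon$, it follows that
$$
\tfrac1p\mathbb E\operatorname{tr}[(I-\mathcal R)Y]=\mathbb E\big[R_{11}\langle g_1,Y\mathcal R_1g_1\rangle\big]=\tfrac{u_d}p\,\mathbb E\operatorname{tr}(\mathcal RKY)+o(1).
$$
Replacing $Y$ by $(I+u_dK)^{-1}Y$ gives $\frac1p\mathbb E\operatorname{tr}[((I+u_dK)^{-1}-\mathcal R)Y]\to0$. With the variance bound, this is the third claim. The choice $Y=K$ gives the first. ∎

For $d\times d$ matrices, write $Y_1\simeq Y_2$ if $\frac1d\operatorname{tr}[(Y_1-Y_2)Y]\to0$ in probability for every deterministic $Y$ of bounded norm.

**Proposition 7.** *Fix $q,\varepsilon\ge0$, and let $R=R_\varepsilon(q)=(U+\varepsilon I+qVV^T)^{-1}$. Let $u$ be the positive solution of (2) with $s^2+\varepsilon$ in place of $s^2$. Then $\frac1p\operatorname{tr}R\to u$ in probability. With the right sides evaluated at $\lambda=\hat\Sigma$,*
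$$
V^TRV\simeq\frac{\Pi_1}{\Pi},\quad
\mu V^TR\tilde W\simeq\frac{\alpha a^2u(\lambda-1-\beta u)}{\Pi},\quad
\mu^2\tilde W^TR\tilde W\simeq\frac{\alpha u\big(1+\beta u(1+qa^2\lambda)\big)}{\Pi}. \tag{11}
$$

*Proof.* Assume first that $\varepsilon>0$. With $B=I+qTT^*$, we have $R=(\varepsilon I+FBF^*)^{-1}$.

**Step 1: Replace $F$ by $G$.** Put $F_B=FB^{1/2}$, and consider the self-adjoint operator with off-diagonal blocks $F_B$ and $F_B^*$. Its resolvent at $i\sqrt\varepsilon$ has diagonal blocks $i\sqrt\varepsilon R$ and $i\varepsilon^{-1/2}(I-F_B^*RF_B)$.

A rank-one change of $F$ alters this resolvent by an operator of rank at most two and bounded norm. A change $\Delta$ alters it by $O(\|\Delta\|_2)$ in Hilbert–Schmidt norm. By Lemma 4(a), both $R$ and $F^*RF$ are therefore $\approx$ their versions built from $G$. Lemma 6 applies to those versions by Lemma 4(b).

**Step 2: Replace $K$ by $K_0$.** We have
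$$
\Xi(K)=u_dK-u_d^2K(B^{-1}+u_dK)^{-1}K .
$$
Both $K$ and $K_0$ have bounded operator norm and Hilbert–Schmidt norm $O(\sqrt d)$. Replacing the three occurrences of $K$ in the last term one at a time gives
$$
\big\|\Xi(K)-\Xi(K_0)-u_d(K-K_0)\big\|_1\le C\sqrt d\,\|K-K_0\|_2=o(d).
$$
If $Y$ has bounded norm and rank $O(d)$, then $\operatorname{tr}[(K-K_0)Y]=o(d)$. On the other hand,
$$
\tfrac1p\operatorname{tr}(K-K_0)\to(c_1^2+v^2)-(c_1^2+v_0^2)=s^2 .
$$
Hence $\Xi(K)$ may be replaced by $\Xi(K_0)$ in traces against such $Y$, and
$$
(\varepsilon+s^2)u_d+\tfrac1p\operatorname{tr}[B\,\Xi(K_0)]\to1. \tag{12}
$$

**Step 3: Split into blocks.** Let $(\lambda,e)$ run over an orthonormal eigenbasis of $\hat\Sigma$. For $\lambda>0$, the orthonormal vectors $Xe/\sqrt\lambda$ and $Ze$ span a plane on which $K_0$ and $B$ act as $K_\lambda$ and $B_\lambda$. In this basis $Te=T_\lambda$ and $Ze=e_2$.

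For $\lambda=0$, the two matrices are diagonal and only their second coordinate is present. The missing coordinate carries the scalar block $(K_0,B)=(\beta,1)$. The same scalar block occurs $n-\operatorname{rank}\hat\Sigma$ times in the rest of the range of $Q$. On the remaining subspace, $K_0$ vanishes.

Traces thus count $d$ full blocks and $n-d$ scalar blocks, where $n-d$ may be negative. In a full block, with $u=u_d$,
$$
\Xi_\lambda=uK_\lambda(I+uB_\lambda K_\lambda)^{-1}=\frac{uK_\lambda+u^2\alpha\beta h\operatorname{adj}B_\lambda}{\Pi},\qquad
\operatorname{tr}(B_\lambda\Xi_\lambda)=\frac{u\,\partial_u\Pi}{\Pi}.
$$
By (12), every limit point of $u_d$ solves (2) with $s^2+\varepsilon$. Hence $u_d$ converges to the unique positive solution.

We have $(\operatorname{adj}B_\lambda)T_\lambda=T_\lambda$ and $(\operatorname{adj}B_\lambda)_{22}=1+qa^2\lambda$. It follows that the three functions in (11) are
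$$
T_\lambda^T\Xi_\lambda T_\lambda,\qquad T_\lambda^T\Xi_\lambda e_2/\sqrt h,\qquad e_2^T\Xi_\lambda e_2/h .
$$
Now test $F^*RF$ against $TYT^*$, $ZYT^*$ and $ZYZ^*$. Since $V=FT$, $\|R^{1/2}F\|\le1$ and $\|R\|\le1/\varepsilon$, Lemma 4(d) gives (11).

**Step 4: Remove the ridge.** By Lemma 5, $0\preceq R_0(q)-R_\varepsilon(q)\preceq(\varepsilon/c_*)R_0(q)$ with high probability. The matrices $R_0(q)$, $R_0(q)^{1/2}V$ and $R_0(q)^{1/2}\tilde W$ have bounded norms. So each random matrix in the statement changes by $O(\varepsilon)$ in norm, while its limit is continuous in $\varepsilon$. Letting $\varepsilon\downarrow0$ completes the proof. ∎

#### A.1.5 Recovering the Limiting Errors

**Step 1: Convergence of the spectral measures.** Let $(\tilde\ell_j,\tilde m_j)$ be orthonormal eigenpairs of $U^{-1/2}VV^TU^{-1/2}$. This matrix has the same nonzero eigenvalues as $M$. Define
$$
\nu_d=\frac1d\sum_k\delta_{\ell_k},\qquad
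\vartheta_d=\frac1d\sum_k(m_k^T\Theta m_k)\,\delta_{\ell_k},\qquad
\pi_d=\frac1p\sum_j(\tilde m_j^TU^{-1}\tilde m_j)\,\delta_{\tilde\ell_j}.
$$
By Lemma 5, (6) and (8), their supports and total variations are bounded with high probability.

Let $q>0$, $z=-1/q$ and $R(q)=R_0(q)$. The Woodbury identity gives
$$
(M-z)^{-1}=q\big(I-qV^TR(q)V\big),\qquad (M-z)^{-1}A_{\rm LS}=qV^TR(q),
$$
$$
A_{\rm LS}^T(M-z)^{-1}A_{\rm LS}=R(0)-R(q). \tag{13}
$$
Insert these into $\frac1d\operatorname{tr}(M-z)^{-1}$ and $\frac1d\operatorname{tr}[(M-z)^{-1}\Theta]$. By Proposition 7 and item 4 of Assumption 2, the two traces converge to the right sides of (3). Also
$$
\int\frac{\pi_d(d\ell)}{1+q\ell}=\frac1p\operatorname{tr}R(q)\to u(q).
$$
The functions $\ell\mapsto(1+q\ell)^{-1}$, $q>0$, span a dense subspace of the continuous functions on any interval $[0,C]$. Hence $\nu_d,\vartheta_d,\pi_d$ converge weakly in probability to deterministic measures $\nu,\vartheta,\pi$. By (8),
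$$
|\vartheta|(d\ell)\le C\sqrt\ell\,\nu(d\ell). \tag{14}
$$

For a unit vector $m$, we have $1\le(m^TU^{-1}m)(m^TUm)$. So for continuous $\varphi\ge0$ with $\varphi(0)=0$, the Cauchy–Schwarz inequality gives
$$
\Big(\int\varphi\,d\nu_d\Big)^2\le\frac{p\operatorname{tr}U}{d^2}\int\varphi^2\,d\pi_d .
$$
Since $\mathbb E\operatorname{tr}U\le Cp$ and the limits are deterministic,
$$
\nu(E)^2\le C\pi(E)\qquad\text{for every compact }E\subset(0,\infty). \tag{15}
$$

**Step 2: Complex $q$.** Extend $u$ to $\mathbb C\setminus(-\infty,0]$ by $u(q)=\int(1+q\ell)^{-1}\pi(d\ell)$. Then $1/u$ is a nonzero point of the closure of $\mathcal C_q$. The factorization in Section A.1.3 shows that $\Pi$ and $1+\beta u$ do not vanish. So (2) and (3) extend by analytic continuation.

For $u,\lambda>0$ we have $\Pi_1>0$, and $\Lambda$ has mean $\tau>0$. Hence $\nu\ne\delta_0$, and (15) gives $\pi((0,\infty))>0$. Thus $1/u$ lies in the open cone when $\Im q>0$. This completes part (a).

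**Step 3: Absence of atoms.** Suppose $\nu(\{x\})>0$ for some $x>0$. Then $\pi(\{x\})>0$ by (15). Take $q=-1/x+i\eta$ and let $\eta\downarrow0$. Dominated convergence gives $i\eta x\,u(q)\to\pi(\{x\})$. So $|u|\to\infty$, and $\kappa=1/u$ satisfies $|\kappa|/\Im\kappa\to1$.

On the support of $\Upsilon$ we have $\Im k\ge0$, and therefore
$$
\Big|\frac{uk}{1+uk}\Big|=\Big|1-\frac{\kappa}{\kappa+k}\Big|\le1+\frac{|\kappa|}{\Im\kappa}.
$$
The right side of (10) stays bounded. The left side diverges because $s^2>0$, which is a contradiction. Together with (14), this proves part (b).

**Step 4: The rank cutoff.** Pass to a subsequence along which the measures converge almost surely and (8) eventually holds. Let $H_d$ be the linear interpolation of $r/d\mapsto\frac1d\operatorname{tr}(P_r\Theta)$. By (8), these functions are uniformly Lipschitz.

For $x>0$, we have $H_d(\nu_d((x,\infty)))=\vartheta_d((x,\infty))$. Step 3 then gives
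$$
H_d\big(\nu((x,\infty))\big)\to\vartheta((x,\infty)).
$$
If $\psi<\nu((0,\infty))$, then $\Gamma_\psi>0$ and $\nu((\Gamma_\psi,\infty))=\psi$. Hence $H_d(\psi)\to\vartheta((\Gamma_\psi,\infty))$.

If $\psi\ge\nu((0,\infty))$, then $\Gamma_\psi=0$. For each $x>0$, (8) gives $|H_d(\psi)-\vartheta_d((x,\infty))|\le C\sqrt x+o(1)$. Letting $x\downarrow0$ shows that $H_d(\psi)\to\vartheta((0,\infty))$.

Pointwise convergence of uniformly Lipschitz functions on $[0,1]$ is uniform. So (7) gives part (c) for the test error. The same argument with $-M$ in place of $\Theta$, together with (9), gives the train error. ∎

#### A.1.6 Proofs of the Moment Estimates

**Geometry of the noisy samples.** Write $\mathbb E_y$ for either $\hat{\mathbb E}$ or $\bar{\mathbb E}$. For a standard Gaussian $N$ independent of $x$,
$$
\|y\|^2=a^2\|x\|^2+2a\sqrt h\,\|x\|N+h\|\zeta\|^2\ge\tfrac12a^2\|x\|^2-2hN^2+h\|\zeta\|^2 .
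$$
Thus $\|y\|^2/d\to\sigma^2$ in $L^{k_0}$. Moreover, $\|y\|\ge c(\|x\|+\sqrt d)$ outside an event of probability $Ce^{-cd}$. Since $\|\mathbb E_yyy^T\|\le C$, we obtain
$$
\|\mathbb E_y\tilde y\tilde y^T\|\le C/d. \tag{16}
$$

Let primes denote an independent copy. We have $y\cdot y'=a^2x\cdot x'+a\sqrt h\,x\cdot\zeta'+\sqrt h\,\zeta\cdot y'$. Outside an exponentially unlikely event, this gives
$$
|\tilde y\cdot\tilde y'|\le C|x\cdot x'|/d+C(|N_1|+|N_2|)/\sqrt d,
$$
where $N_1,N_2$ are standard Gaussian. So the event $|\tilde y\cdot\tilde y'|>\delta$ has probability $o(1/d)$, provided it is intersected with $\{i\ne i'\}$ under the training law. Its complement contributes at most $C\delta^2/d$ to the fourth moment, by (16). Since $\delta$ is arbitrary,
$$
\bar{\mathbb E}(\tilde y\cdot\tilde y')^4=o(1/d),\qquad
\hat{\mathbb E}\big[(\tilde y\cdot\tilde y')^4\,1_{i\ne i'}\big]=o(1/d). \tag{17}
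$$
Conditionally on $i=i'$, the same expansion shows that $\tilde y\cdot\tilde y'\to\gamma$ in probability.

**Proof of Lemma 4.** (a) With $\kappa_y=\|y\|/\sqrt d$,
$$
\mathbb E\|f_w-c_0-g_w\|^2=\mathbb E_y\mathbb E_N\big(\varrho(\kappa_yN)-\varrho(\sigma N)\big)^2 .
$$
The map $\kappa\mapsto\varrho(\kappa N)$ is continuous into $L^2$ at $\sigma$. To see this, approximate $\varrho$ in $L^2(\mathcal N(0,4\sigma^2))$ by a bounded continuous function. That Gaussian density dominates, up to a constant, the densities of $\kappa N$ for $\kappa\in[\sigma/2,2\sigma]$.

The inner expectation therefore tends to zero in probability. It is bounded by $C(1+\kappa_y^{2k_0})$, which is uniformly integrable. This proves the first claim. The second follows from
$$
\mathbb E\|c_1w\cdot\tilde y-\mu\,w\cdot y/\sqrt d\|^2=\mu^2\,\mathbb E_y(\sigma-\kappa_y)^2\to0 .
$$

(b) Suppose that a map $w\mapsto g_w\in\mathcal H$ is $O(d^{-1/2})$-Lipschitz. For $\|Y\|\le1$, the gradient of $\langle g_w,Yg_w\rangle$ has norm $O(\|g_w\|/\sqrt d)$. By the Gaussian Poincaré inequality, its variance is $O(\mathbb E\|g_w\|^2/d)$.

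By (16), this applies to $\varphi(w\cdot\tilde y)$ for every Lipschitz $\varphi$. Lipschitz functions are dense in $L^2(\mathcal N(0,1))$, and $\mathbb E\|\varphi(w\cdot\tilde y)\|^2=\mathbb E\varphi(N)^2$. By Cauchy–Schwarz, concentration of quadratic forms extends to every square-integrable $\varphi$. The same identity gives $\operatorname{tr}K$.

By Mehler's formula, $K$ has integral kernel $p\sum_{k\ge1}c_k^2(\tilde y\cdot\tilde y')^k$. For $\varphi\in\mathcal H$ and $k\ge1$, (16) gives
$$
\|\mathbb E_y[\varphi\,\tilde y^{\otimes k}]\|^2=\sum_{j_1,\dots,j_{k-1}}\|\mathbb E_y[\varphi\,\tilde y_{j_1}\cdots\tilde y_{j_{k-1}}\tilde y]\|^2\le\frac Cd\,\|\varphi\|^2 .
$$
Summing against $pc_k^2$ shows that $\|K\|\le C$.

(c) The kernel of $K_{\rm nl}$ is $p\,c_{\rm nl}(\tilde y\cdot\tilde y')$, and $|c_{\rm nl}(x)|\le v^2x^2$ on $[-1,1]$. So (17) gives $\|\bar K_{\rm nl}\|_2^2=o(d)$. The kernel of $Q$ is $n1_{i=i'}$, and hence
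$$
\Big\|K_{\rm nl}-\frac{pv_0^2}nQ\Big\|_2^2\le p^2v^4\,\hat{\mathbb E}\big[(\tilde y\cdot\tilde y')^41_{i\ne i'}\big]+\frac{p^2}n\,\hat{\mathbb E}\big[(c_{\rm nl}(\tilde y\cdot\tilde y')-c_{\rm nl}(\gamma))^2\,\big|\,i=i'\big].
$$
Both terms are $o(d)$, by (17) and the continuity of $c_{\rm nl}$.

Finally, $K-K_{\rm nl}=\frac pd\mu^2\tilde J\tilde J^*$, where $\tilde Je=\sigma\sqrt d\,e\cdot\tilde y$. Both $\tilde J$ and $J$ have bounded norm, and $\|\tilde J-J\|_2^2=d\,\hat{\mathbb E}(\sigma-\kappa_y)^2=o(d)$. Thus $K\approx K_0$.

(d) Apply (a), using $1^*Z=0$ and $J^*Z=\sqrt hI$. Since $QZ=0$, the remaining term satisfies
$$
\mathbb E\|G_{\rm nl}Z\|_2^2=\operatorname{tr}[Z^*(K_{\rm nl}-\beta Q)Z]=o(d).\qquad∎
$$

**Proof of Lemma 5.** Let $\hat w_j=w_j/\|w_j\|$, and let $\Psi$ be the Gram matrix of these vectors. Its entrywise square is
$$
\Psi^{\circ2}=(1-1/d)I+\mathbf 1_p\mathbf 1_p^T/d+\Delta,
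$$
where $\Delta_{jj}=0$ and $\Delta_{jl}=(\hat w_j\cdot\hat w_l)^2-1/d$ for $j\ne l$. The moments of the uniform law on the sphere give
$$
\mathbb E\Delta_{12}^4=O(d^{-4}),\qquad
\mathbb E[\Delta_{12}\Delta_{23}\mid\hat w_1,\hat w_3]=\frac{2\,\Delta_{13}}{d(d+2)} .
$$
In $\mathbb E\operatorname{tr}\Delta^4$, there are $O(p^3)$ terms with a repeated index, each of size $O(d^{-4})$. Each term with four distinct indices is $O(d^{-4})\,\mathbb E\Delta_{13}^2=O(d^{-6})$. So $\mathbb E\operatorname{tr}\Delta^4=O(1/d)$, and $\Psi^{\circ2}\succeq I/2$ with high probability. On this event, the Schur product theorem gives $\Psi^{\circ k}\succeq I/2$ for all $k\ge2$.

At sample $i$, the $j$th feature is $\varrho(t_{ij}+\kappa_j\,\hat w_j\cdot\zeta)$, where $t_{ij}=a\,w_j\cdot x_i/\sqrt d$ and $\kappa_j=\sqrt{h/d}\,\|w_j\|$. Let $D_{ik}$ be the diagonal matrix whose $j$th entry is the $k$th Hermite coefficient of $\varrho(t_{ij}+\kappa_j\,\cdot)$. Mehler's formula gives
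$$
U=\frac1n\sum_i\sum_{k\ge0}D_{ik}\Psi^{\circ k}D_{ik}\succeq\frac1{2n}\sum_i\sum_{k\ge2}D_{ik}^2 .
$$
The $j$th entry of $\sum_{k\ge2}D_{ik}^2$ is the squared $L^2$ distance from $\varrho(t_{ij}+\kappa_jN)$ to the affine functions of $N$. This distance is positive by Assumption 1. It is continuous in $(t_{ij},\kappa_j)\in\mathbb R\times(0,\infty)$, as one sees by moving the parameters into the Gaussian density.

With high probability, $\|w_j\|^2/d\in[1/4,4]$ for all $j$, and then $\frac1n\sum_it_{ij}^2\le4C_0$. For each $j$, at least half of the samples thus have $t_{ij}^2\le8C_0$. The distance has a positive minimum on the resulting compact set of parameters, which proves the lemma. ∎

### A.2 Proof of Corollary 2

Condition on the data, and identify $\operatorname{ran}Q\oplus\operatorname{ran}Z$ with $\mathbb R^{n+d}$. With $F'=[H/\sqrt n,\ \sqrt h\,\mu\tilde W]$, we have $U'=s^2I+F'F'^T$ and $V'=F'T$. Therefore, for $q=-1/z>0$,
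$$
(V'V'^T-zU')^{-1}=q\,(s^2I+F'BF'^T)^{-1}.
$$

For the Gaussian surrogate, the rows of $F'$ are $\mu Jw_j/\sqrt d+(v_0\Omega_j/\sqrt n,\,0)$. They satisfy the hypotheses of Lemma 6, with $K\approx K_0$.

For the nonlinear matrix, Mehler's formula gives $\varrho_0(\sqrt\tau N)=\sum_{k\ge1}c_k\gamma^{k/2}\mathrm{he}_k(N)$. Put $\tilde x_i=x_i/\|x_i\|$. As in Lemma 4(a), $F'$ is $\approx$ the matrix with rows
$$
\mu Jw_j/\sqrt d+\Big(\Big(n^{-1/2}\sum_{k\ge2}c_k\gamma^{k/2}\mathrm{he}_k(w_j\cdot\tilde x_i)\Big)_{i\le n},\ 0\Big).
$$
Since $\|x_i\|^2/d\to\tau$ uniformly in $i$, the vectors $\tilde x_i$ satisfy (16) and the training bound in (17). The proofs of Lemma 4(b) and (c) then apply, with nonlinear kernel $c_{\rm nl}(\gamma\,\tilde x_i\cdot\tilde x_{i'})$. Its diagonal equals $v_0^2$. So these rows also satisfy the hypotheses of Lemma 6, with $K\approx K_0$.

In both cases the space has dimension $O(d)$, so $\operatorname{tr}(K-K_0)=o(d)$. Steps 1–3 of the proof of Proposition 7, applied with ridge $s^2$, therefore give (2) and (11). These are the limits for the true matrices at $\varepsilon=0$, and the claim follows for $z<0$. Each trace is the Stieltjes transform of a measure whose mass and support are bounded with high probability. As in Step 1 of Section A.1.5, the claim extends to $\Im z>0$. ∎

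### A.3 Proof of Theorem 3

In this section all limits are taken in probability, first as $d\to\infty$ and then as $\psi_p\to\infty$. We write $Y\sim Y'$ if $\frac1d\|Y-Y'\|_2^2\to0$ in this sense. The constant $C_0$ can be chosen uniformly along the sequence. The same is then true of $c_*$ and of the bound on $\|M\|$.

**Step 1: Solve the equation.** Fix $q,\varepsilon\ge0$, and let $u$ be as in Proposition 7. Let $\varsigma_\varepsilon$ solve (4) with $s^2+\varepsilon$ in place of $s^2$. Since $0\le u\,\partial_u\Pi/\Pi\le2$, the fixed-point equation gives
$$
\frac{\psi_p}{\psi_n}=\frac{s^2+\varepsilon}{v_0^2}\,\beta u+\frac{\beta u}{1+\beta u}+O(1/\psi_n),\qquad
\psi_p\le(v^2+\varepsilon)\psi_pu+2 .
$$
Hence $1/(1+\beta u)\to\varsigma_\varepsilon$ and $\alpha u\to\infty$.

Define $S$ and $\mathsf M_\varepsilon$ by (5) with $\varsigma_\varepsilon$, and put $\mathsf L_\varepsilon=1-1/S$. Divide the numerators and denominators in (11) by $\alpha u(1+\beta u)$. Uniformly for bounded $\lambda$, the three functions converge to
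$$
\frac{\mathsf M_\varepsilon}{1+q\mathsf M_\varepsilon},\qquad
\frac{\mathsf L_\varepsilon}{1+q\mathsf M_\varepsilon},\qquad
\frac{1+q(1-\varsigma_\varepsilon)a^2\lambda}{S\,(1+q\mathsf M_\varepsilon)} . \tag{18}
$$

**Step 2: Identify $M$ and $L$.** Let $M_\varepsilon=V^TR_\varepsilon(0)V$. Take $(Y,\mathsf f)$ to be either $(V,\mathsf M_\varepsilon)$ or $(\mu\tilde W,\mathsf L_\varepsilon)$, and put $E=V^TR_\varepsilon(0)Y$. As in (13),
$$
qE^T(I+qM_\varepsilon)^{-1}E=Y^T\big(R_\varepsilon(0)-R_\varepsilon(q)\big)Y .
$$
By (5), $\mathsf M_\varepsilon-(1-\varsigma_\varepsilon)a^2\lambda=S\,\mathsf L_\varepsilon^2$. So in both cases (18) gives, for $q>0$,
$$
\frac{\|E\|_2^2}{d\,(1+Cq)}\le\frac1d\operatorname{tr}\big[E^T(I+qM_\varepsilon)^{-1}E\big]=\int\frac{\mathsf f^2}{1+q\mathsf M_\varepsilon}\,d\Lambda+o(1).
$$
Letting $q\downarrow0$ yields $\frac1d\|E\|_2^2\le\int\mathsf f^2d\Lambda+o(1)$. At $q=0$, (18) gives $\frac1d\operatorname{tr}[E\,\mathsf f(\hat\Sigma)]=\int\mathsf f^2d\Lambda+o(1)$. Expanding $\|E-\mathsf f(\hat\Sigma)\|_2^2$, we conclude that
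$$
M_\varepsilon\sim\mathsf M_\varepsilon(\hat\Sigma),\qquad L\sim\mathsf L_0(\hat\Sigma).
$$

**Step 3: Identify $\Theta$.** By Lemma 5,
$$
0\preceq A_{\rm LS}A_{\rm LS}^T-\frac{M-M_\varepsilon}{\varepsilon}=\varepsilon V^TU^{-2}(U+\varepsilon I)^{-1}V\preceq\frac{\varepsilon M}{c_*^2}.
$$
Differentiating (4) and (5) gives
$$
\partial_\varepsilon\varsigma_\varepsilon\big|_{\varepsilon=0}=\frac{\varsigma(1-\varsigma)}{s^2+v_0^2\varsigma^2},\qquad
\partial_\varsigma\mathsf M=-\frac{a^2\lambda}{S^2}.
$$
The first formula also holds for $\chi\in\{0,\infty\}$, where $\varsigma_\varepsilon$ is constant. Letting $\varepsilon\downarrow0$, we get
$$
A_{\rm LS}A_{\rm LS}^T\sim\frac{\varsigma(1-\varsigma)}{s^2+v_0^2\varsigma^2}\;a^2\hat\Sigma\,(hI+a^2\varsigma\hat\Sigma)^{-2}.
$$

We may replace $\hat\Sigma$ by the projector $\Sigma$ in the expressions for $L$ and $A_{\rm LS}A_{\rm LS}^T$. If $\psi_n\to\infty$, this holds because $\|\hat\Sigma-\Sigma\|\to0$. If $\psi_n$ is fixed, then $\varsigma=0$ and neither expression depends on $\hat\Sigma$.

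We have $\mathsf L_0(0)=-a^2/h$ and $\mathsf L_0(1)=-a^2(1-\varsigma)/(h+a^2\varsigma)$. Substituting into the definition of $\Theta$ gives
$$
\tfrac1d\big\|h\Theta-b\Sigma+a^4(I-\Sigma)\big\|_1\to0 .
$$
By (7) and Theorem 1, uniformly in $r$,
$$
\mathcal E_{\rm test}(r/d)=\omega-a^4\frac rd+(a^4+b)\frac{\operatorname{tr}(P_r\Sigma)}d+o(1). \tag{19}
$$

**Step 4: Find the retained directions.** The projector $P_r$ maximizes $\operatorname{tr}(PM)$ over orthogonal projectors of rank $r$. By Step 2, it maximizes $\operatorname{tr}[P\,\mathsf M(\hat\Sigma)]$ up to $o(d)$, uniformly in $r$.

Suppose first that $\psi_n\to\infty$, so that $\psi_0=\psi_D$. Then $\mathsf M(\hat\Sigma)\sim\mathsf M(0)I+(\mathsf M(1)-\mathsf M(0))\Sigma$, and
$$
\mathsf M(1)-\mathsf M(0)=\frac{a^2\big(h^2-(a^2+h^2)\varsigma\big)}{h(h+a^2\varsigma)} .
$$
The right side of (4) is decreasing in $\varsigma$ and equals $\chi_*$ at $\varsigma=h^2/(a^2+h^2)$. If $\chi<\chi_*$, the difference above is negative, so $\operatorname{tr}(P_r\Sigma)$ is within $o(d)$ of its smallest possible value $(r-d+D)_+$. If $\chi>\chi_*$, it is within $o(d)$ of its largest possible value $\min(r,D)$. In both cases (19) gives the claim.

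Now let $\psi_n$ be fixed. Then $\chi=\infty$ and $\mathsf M(\lambda)=a^4/h+a^2\lambda$. Let $\lambda_1\ge\dots\ge\lambda_d$ be the eigenvalues of $\hat\Sigma$. Let $\Sigma_0$ be the projector onto the span of the samples, which has rank $n_0=\min(n,D)$. Put $k_r=\operatorname{tr}(P_r\Sigma_0)$, so that $k_r\le\min(r,n_0)$. Then
$$
\sum_{k\le r}\lambda_k-o(d)\le\operatorname{tr}(P_r\hat\Sigma)\le\sum_{k\le\lceil k_r\rceil}\lambda_k .
$$
Since $\Lambda((0,\infty))=\psi_0=\lim n_0/d$, this forces $k_r=\min(r,n_0)+o(d)$.

Finally, let $O$ be an orthogonal matrix that fixes every sample. Replacing $W$ by $WO$ preserves its law and sends $M$ to $O^TMO$. Choose the eigenbasis uniformly at random within each eigenspace, as Theorem 1 allows. Given the data, $\mathbb EP_r$ is then a multiple of the identity on $\ker\Sigma_0$. Therefore
$$
\mathbb E\operatorname{tr}[P_r(\Sigma-\Sigma_0)]=\frac{D-n_0}{d-n_0}\,\mathbb E(r-k_r),
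$$
and so $\frac1d\mathbb E\operatorname{tr}(P_r\Sigma)=\mathcal O(r/d)+o(1)$. The left side of (19) is deterministic and $\operatorname{tr}(P_r\Sigma)/d$ is bounded. We may therefore replace this trace by its expectation in (19), which proves the theorem. ∎
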